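# A SELECTION-FREE PROOF OF THE CUBIOTTI–YUAN THEOREM ON GENERALISED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Cubiotti and Yuan proved an existence theorem for coercive generalised quasi-variational inequalities in $\mathbf R^n$. Its constraint multifunction is lower semicontinuous and convex-valued, with a closed set of fixed points, and its operator satisfies a closedness condition weaker than upper semicontinuity. We give a short proof of this theorem, under the original assumptions, from Brouwer's theorem and elementary convexity. No selection theorem or minimax theorem is used.

## 1. Introduction

Let $X\subseteq\mathbf R^n$ be nonempty, closed and convex, and consider multifunctions $\Gamma:X\to2^X$ and $\Phi:X\to2^{\mathbf R^n}$. A pair $(\widehat x,\widehat z)\in X\times\mathbf R^n$ solves the *generalised quasi-variational inequality* $\mathrm{GQVI}(X,\Gamma,\Phi)$ if

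$$\widehat x\in\Gamma(\widehat x),\quad \widehat z\in\Phi(\widehat x)\quad\text{and}\quad\langle\widehat z,\widehat x-y\rangle\leqslant0\quad\text{for all}\quad y\in\Gamma(\widehat x).$$

The problem goes back to Chan and Pang, as does the following result.

**Theorem 1.1.** [**7**, Corollary 3.1]. *A solution exists whenever $X$ is compact, $\Gamma$ and $\Phi$ are upper semicontinuous with nonempty compact convex values, and $\Gamma$ is also lower semicontinuous.*

Cubiotti [**10**] weakened the assumptions on $X$ and $\Phi$, while still requiring $\Gamma$ to have closed graph. In [**11**] he asked whether a closed set of fixed points would suffice. Cubiotti and Yuan showed that it does.

**Theorem 1.2.** [**12**, Theorem 1.3]. *Let $X$, $\Gamma$ and $\Phi$ be as in the first paragraph, and let $K$ be a nonempty compact subset of $X$. Suppose that:*

- (i) *$\Phi$ has nonempty compact values, and $\Phi(x)$ is convex whenever $x\in\Gamma(x)$;*
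- (ii) *$\{x\in X:\inf_{z\in\Phi(x)}\langle z,w\rangle\leqslant0\}$ is closed for every $w\in X-X$;*
- (iii) *$\Gamma$ is convex-valued and lower semicontinuous, and its fixed points form a closed set;*
- (iv) *every value of $\Gamma$ meets $K$;*
- (v) *if $x\in\Gamma(x)\setminus K$ and $z\in\Phi(x)$, then $\langle z,x-y\rangle\geqslant0$ for some $y\in\Gamma(x)\cap K$.*

*Then $\mathrm{GQVI}(X,\Gamma,\Phi)$ is solvable.*

The proof in [**12**] builds an auxiliary lower semicontinuous multifunction by means of lemmas on truncation, open graphs, intersection and pasting. It then applies Michael's selection theorem for convex values that need not be closed [**16**, Theorem 3.1‴], Brouwer's theorem and a minimax theorem. The later results on quasi-equilibrium problems in [**5**, Theorem 3.1] and [**8**, Theorem 3.1] rest on the same selection theorem. Much of the work lies in that theorem, whose proof constructs selections of the closure by successive approximation, produces a countable dense family of them, and sums a series to return to the original values.

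The aim of this note is to prove Theorem 1.2 without that machinery. If there is no solution, a nearest point construction gives a field of unit vectors pointing into a compact convex set. The field may be discontinuous, but the assumptions prevent it from jumping through an obtuse angle. One application of Brouwer's theorem shows that every inward unit field must make such a jump (Proposition 2.1).

The closest result to Proposition 2.1 that we know is due to Herings, van der Laan, Talman and Yang [**15**], and was extended from polytopes to compact convex sets by Bich [**3**]. It gives a fixed point of a self-map $f$ provided that, near each non-fixed point, any two displacements $f(x)-x$ have nonnegative scalar product. Here we can compare nearby vectors only with the vector at the centre, and only in the limit, so we prove the version we need. Related forms of Brouwer's theorem for discontinuous maps appear in [**1**, **9**]. Other borrowed ideas are credited in Remark 3.3.

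## 2. Preliminaries

A multifunction $A$ with values in $\mathbf R^n$ is *lower semicontinuous* if $\{x:A(x)\cap\Omega\neq\emptyset\}$ is open in its domain for every open $\Omega$. If the values are nonempty, this implies that whenever $x_k\to x$ and $y\in A(x)$, there are $y_k\in A(x_k)$ with $y_k\to y$.

We write $B(x,r)$ for the open Euclidean ball, and $B_r=B(0,r)$. For $D\subseteq\mathbf R^n$, let $\overline{\mathrm{cone}}\,D$ be the closure of $\{tv:t>0,\ v\in D\}$, and put

$$D^+=\{p\in\mathbf R^n:\langle p,v\rangle\geqslant0\text{ for all }v\in D\}.$$

We use Brouwer's theorem, that a continuous self-map of a nonempty compact convex subset of $\mathbf R^n$ has a fixed point, and four standard facts (see [**17**]). In the first three, $D$ is nonempty and convex.

- (a) *Nearest point.* If $D$ is closed, it has a point $m$ of least norm, and $\langle m,v\rangle\geqslant\|m\|^2$ for all $v\in D$.
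- (b) *Proper separation.* If $0\notin D$, there is $p\in D^+$ with $-p\notin D^+$.
- (c) *Bipolar theorem.* $(D^+)^+=\overline{\mathrm{cone}}\,D$.
- (d) *Carathéodory's theorem.* Each point in the convex hull of a subset of $\mathbf R^n$ is a convex combination of at most $n+1$ points of that subset.

**Proposition 2.1.** *Let $C\subseteq\mathbf R^n$ be nonempty, compact and convex. For each $x\in C$, let $q(x)$ be a unit vector in $\overline{\mathrm{cone}}\,(C-x)$. Then there are a convergent sequence $x_k\to x$ in $C$ and a vector $\bar q$ such that*

$$q(x_k)\to\bar q\quad\text{and}\quad\langle\bar q,q(x)\rangle<0.$$

PROOF: Suppose not, and put $\varepsilon=1/(2n+2)$. For each $x\in C$ choose $y_x\in C$ and $s_x>0$ with $\|s_x(y_x-x)-q(x)\|<\varepsilon$. There is $\delta_x>0$ such that

$$\|s_x(y_x-x')-q(x)\|<\varepsilon\quad\text{and}\quad\langle q(x'),q(x)\rangle>-\varepsilon\quad\text{for all }x'\in C\cap B(x,2\delta_x).\tag{1}$$

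The second inequality follows from our supposition and the compactness of the unit sphere.

Cover $C$ by finitely many balls $B(x_i,\delta_{x_i})$, and write $\delta_i,y_i,s_i,q_i$ for the data at $x_i$. Let $\varphi_i(x)=\max\{0,\delta_i-\|x-x_i\|\}$. By Brouwer's theorem, the map

$$x\mapsto\sum_i\varphi_i(x)y_i\Big/\sum_i\varphi_i(x)$$

has a fixed point $x^*\in C$. Hence $0$ lies in the convex hull of the vectors $v_i=s_i(y_i-x^*)$, $i\in I$, where $I=\{i:\|x^*-x_i\|<\delta_i\}$. By (d), there is a convex combination $\sum_{i\in I}t_iv_i=0$ with $t_j\geqslant1/(n+1)=2\varepsilon$ for some $j\in I$.

For $i\in I$ we have $\|v_i-q_i\|<\varepsilon$ by (1). Also $\|x_i-x_j\|<2\max\{\delta_i,\delta_j\}$, so (1), applied at the centre of the larger ball, gives $\langle q_i,q_j\rangle>-\varepsilon$. Therefore

$$0=\sum_{i\in I}t_i\langle v_i,q_j\rangle>\sum_{i\in I}t_i\langle q_i,q_j\rangle-\varepsilon\geqslant t_j-2\varepsilon\geqslant0,$$

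a contradiction. ∎

## 3. Results

We prove the most general statement of [**12**], which contains Theorem 1.2.

**Theorem 3.1.** [**12**, Theorem 3.1]. *Let $X\subseteq\mathbf R^n$ be closed and convex, and let $\Gamma:X\to2^X$ and $\Phi:X\to2^{\mathbf R^n}$ satisfy* (i)–(iii) *of Theorem 1.2. Suppose that for some $r>0$:*

- (iv)′ *$B_r$ meets $X$, and meets $\Gamma(x)$ for every $x\in X$ with $\|x\|\leqslant r$;*
- (v)′ *if $x\in\Gamma(x)$, $\|x\|=r$ and $z\in\Phi(x)$, then $\langle z,x-y\rangle\geqslant0$ for some $y\in\Gamma(x)\cap B_r$.*

*Then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution $(\widehat x,\widehat z)$ with $\|\widehat x\|\leqslant r$.*

We begin with a compact version. The set $H$ below is allowed to be larger than the set of fixed points, which will let us truncate $\Gamma$ by an open ball.

**Theorem 3.2.** *Let $C\subseteq\mathbf R^n$ be nonempty, compact and convex, and let $H\subseteq C$ be closed. Suppose that $A:C\to2^C$ and $\Phi:H\to2^{\mathbf R^n}$ satisfy:*

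- (i) *$\Phi$ has nonempty compact convex values;*
- (ii) *$\{x\in H:\inf_{z\in\Phi(x)}\langle z,w\rangle\leqslant0\}$ is closed for every $w\in C-C$;*
- (iii) *$A$ has nonempty convex values and is lower semicontinuous;*
- (iv) *$H$ contains every fixed point of $A$.*

*Then there are $\widehat x\in H$ and $\widehat z\in\Phi(\widehat x)$ with $\langle\widehat z,\widehat x-y\rangle\leqslant0$ for all $y\in A(\widehat x)$.*

PROOF: Let $N(x)$ be the closed convex cone $(A(x)-x)^+$. Suppose that the conclusion fails, so that $\Phi(x)\cap N(x)=\emptyset$ for all $x\in H$.

*The vector field.* For $x\in C\setminus H$, (iv) and (b) give $p_x\in N(x)$ with $-p_x\notin N(x)$. Put

$$M(x)=\begin{cases}N(x)-\Phi(x)&\text{if }x\in H,\\ N(x)+p_x&\text{if }x\in C\setminus H.\end{cases}$$

In both cases $M(x)$ is nonempty, closed and convex, and does not contain $0$. Let $m(x)$ be its point of least norm, and set $q(x)=m(x)/\|m(x)\|$. Taking $v=m(x)+p$ in (a) gives $\langle q(x),p\rangle\geqslant0$ for all $p\in N(x)$. So, by (c),

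$$q(x)\in\overline{\mathrm{cone}}\,(A(x)-x)\quad\text{for all }x\in C.\tag{2}$$

Taking $v=-z$ in (a), with $z\in\Phi(x)$, gives

$$\max_{z\in\Phi(x)}\langle z,q(x)\rangle<0\quad\text{for all }x\in H.\tag{3}$$

*The contradiction.* By (2), Proposition 2.1 applies. Let $x_k\to x$ and $\bar q$ be as in its conclusion. By (2) again, $q(x)$ is a limit of positive multiples of vectors in $A(x)-x$. In view of $\langle\bar q,q(x)\rangle<0$ and (3), we can therefore choose $y\in A(x)$ such that $w=y-x$ satisfies

$$\langle\bar q,w\rangle<0\quad\text{and, if }x\in H,\quad\max_{z\in\Phi(x)}\langle z,w\rangle<0.\tag{4}$$

By (iii), there are $y_k\in A(x_k)$ with $w_k:=y_k-x_k\to w$. For large $k$ we have $\langle q(x_k),w_k\rangle<0$, whereas $\langle p,w_k\rangle\geqslant0$ for every $p\in N(x_k)$. Since $M\subseteq N$ outside $H$, this forces $x_k\in H$. Writing $m(x_k)=p_k-z_k$ with $p_k\in N(x_k)$ and $z_k\in\Phi(x_k)$, we obtain

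$$\langle z_k,w_k\rangle>0\quad\text{for large }k.\tag{5}$$

As $H$ is closed, $x\in H$.

Let $L$ be the linear span of $C-C$. By (4), there is a cube $Q$ in $L$, of the same dimension as $L$ and centred at $w$, such that

$$\max_{z\in\Phi(x)}\langle z,v\rangle<0\quad\text{for all }v\in Q.\tag{6}$$

For large $k$ we have $w_k\in Q$, so (5) gives $\langle z_k,v\rangle>0$ at some vertex $v$ of $Q$. Fix a vertex $v$ that occurs for infinitely many $k$. Since $C-C$ is convex and symmetric, its positive multiples fill $L$, so $-tv\in C-C$ for some $t>0$. The closed set that (ii) associates with $-tv$ contains $x_k$ for infinitely many $k$, and hence contains $x$. Thus $\max_{z\in\Phi(x)}\langle z,v\rangle\geqslant0$, contrary to (6). ∎

PROOF OF THEOREM 3.1: Put

$$C=\{x\in X:\|x\|\leqslant r\},\qquad H=\{x\in C:x\in\Gamma(x)\},\qquad A(x)=\Gamma(x)\cap B_r.$$

The multifunction $A$ is lower semicontinuous on $C$ because $B_r$ is open, and the other assumptions of Theorem 3.2 are immediate. Let $\widehat x\in H$ and $\widehat z\in\Phi(\widehat x)$ be given by that theorem.

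There is $u\in A(\widehat x)$ with $\langle\widehat z,\widehat x-u\rangle\geqslant0$: take $u=\widehat x$ if $\|\widehat x\|<r$, and use (v)′ otherwise. For any $y\in\Gamma(\widehat x)$, the point $(1-t)u+ty$ lies in $A(\widehat x)$ when $t\in(0,1)$ is small. Hence

$$0\geqslant(1-t)\langle\widehat z,\widehat x-u\rangle+t\langle\widehat z,\widehat x-y\rangle\geqslant t\langle\widehat z,\widehat x-y\rangle,$$

and $(\widehat x,\widehat z)$ is a solution. ∎

PROOF OF THEOREM 1.2: Take $r$ so large that $K\subseteq B_r$. Then (iv) and (v) imply (iv)′ and (v)′, and Theorem 3.1 applies. ∎

REMARK 3.3. (i) The case $H=\emptyset$ of Theorem 3.2 shows that a lower semicontinuous $A:C\to2^C$ with nonempty convex values must have a fixed point. This is the fact for which [**5**, **8**, **12**] rely on Michael's theorem. Here it is a by-product of the proof.

(ii) Several devices above are borrowed. In Proposition 2.1, the averaging of finitely many points is Browder's [**4**], and the passage to the larger of two balls is familiar from proofs of Cellina's approximation theorem [**6**].

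In Theorem 3.2, when $x\in H$ and $\Phi$ is single-valued, $m(x)$ is the projection of $-\Phi(x)$ onto the cone in (2), as in projected dynamical systems [**13**]. When $x\notin H$, it is a nonzero vector common to a cone and its dual, as in Gaddum's theorem [**14**]. The use of the vertices of $Q$ is a standard way of obtaining open graphs in finite dimension (compare [**2**]).

The separate treatment of $H$ and its complement follows [**12**]. So does the last step in the proof of Theorem 3.1, where we have merged two cases.

## References

[1] H. Adams and F. Frick, 'An optimal Brouwer's fixed point theorem for discontinuous functions', arXiv:2512.14934 (2025).

[2] T.C. Bergstrom, R.P. Parks and T. Rader, 'Preferences which have open graphs', *J. Math. Econom.* **3** (1976), 265–268.

[3] P. Bich, 'Some fixed point theorems for discontinuous mappings', Cahiers de la Maison des Sciences Économiques (Université Paris 1, 2006).

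[4] F.E. Browder, 'The fixed point theory of multi-valued mappings in topological vector spaces', *Math. Ann.* **177** (1968), 283–301.

[5] M. Castellani, M. Giuli and M. Pappalardo, 'A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces', *J. Optim. Theory Appl.* **179** (2018), 53–64; numbering as in arXiv:1712.03583.

[6] A. Cellina, 'Approximation of set valued functions and fixed point theorems', *Ann. Mat. Pura Appl.* **82** (1969), 17–24.

[7] D. Chan and J.S. Pang, 'The generalized quasi-variational inequality problem', *Math. Oper. Res.* **7** (1982), 211–222.

[8] J. Cotrina, A. Hantoute and A. Svensson, 'Coerciveness condition for quasi-equilibrium problems', arXiv:1901.09116 (2019).

[9] L.J. Cromme and I. Diener, 'Fixed point theorems for discontinuous mapping', *Math. Programming* **51** (1991), 257–267.

[10] P. Cubiotti, 'An existence theorem for generalized quasi-variational inequalities', *Set-Valued Anal.* **1** (1993), 81–87.

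[11] P. Cubiotti, 'A note on Chan and Pang's existence theorem for generalized quasi-variational inequalities', *Appl. Math. Lett.* **9** (1996), 73–76.

[12] P. Cubiotti and X.-Z. Yuan, 'A generalised quasi-variational inequality without upper semicontinuity', *Bull. Austral. Math. Soc.* **54** (1996), 247–254.

[13] P. Dupuis and A. Nagurney, 'Dynamical systems and variational inequalities', *Ann. Oper. Res.* **44** (1993), 7–42.

[14] J.W. Gaddum, 'A theorem on convex cones with applications to linear inequalities', *Proc. Amer. Math. Soc.* **3** (1952), 957–960.

[15] P.J.J. Herings, G. van der Laan, A.J.J. Talman and Z. Yang, 'A fixed point theorem for discontinuous functions', *Oper. Res. Lett.* **36** (2008), 89–93.

[16] E. Michael, 'Continuous selections I', *Ann. of Math.* **63** (1956), 361–382.

[17] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).
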